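\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bt}{\beta}
\newcommand{\sig}{\sigma}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\smallskip\noindent}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Level Spacing of the Laguerre Ensemble:\\ The Coulomb Fluid as a Rigorous Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask on which side of the truth Dyson's Coulomb fluid approximation lies. For the Laguerre ensemble with weight $x^\alpha e^{-x}$, $\alpha\ge0$, we prove that the fluid gives an upper bound for the probability that $(0,a)$ contains no levels. This holds for every $N$, $a$ and $\bt>0$, provided the temperature of the fluid is at most Dyson's value $1-\bt/2$, and at no higher temperature does it hold for all $\alpha$. At negative temperature the fluid is taken to consist of finitely many equal point charges. The ratio of the true probability to the bound decreases with $a$ from $1$ to an explicit constant. At Dyson's temperature, which is available for all $N$ if $\bt\le2$ or $\bt=4$, this constant is of order $(1+\min(\alpha,N))^{-1/12}$. The monotonicity persists for any family of repelling charges behind the origin. For attracting charges, as in the $q$-Laguerre ensemble, it is reversed when $\bt\le2$ and the temperature lies in $[0,1-\bt/2]$.
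\end{abstract}

\newpage

\head{Introduction}
For $N$ levels on the positive axis in a potential $u$, the probability that $(0,a)$ is empty is
\[
E_\bt(0,a)=\frac{Z(a)}{Z(0)},\qquad
Z(a)=\int_{[a,\infty)^N}\prod_{i<j}|x_i-x_j|^\bt\prod_i e^{-u(x_i)}\,dx_i .
\]
Chen and Manning \cite{CM} estimated it for the Laguerre ensemble, $u(x)=x-\alpha\ln x$, by replacing the levels with Dyson's continuous fluid \cite{Dyson}. For $\bt=2$ and $a=s/4N$ they obtained $s^{-\alpha^2/4}e^{-s/4+\alpha\sqrt s}$, in agreement with the large $s$ expansion of Tracy and Widom \cite{TW}. They also noticed that when $\alpha=0$ the fluid is exact for all $s$.

The asymptotic theory is now well developed. The constant factor at $\bt=2$ was established in \cite{DKV}. Ram\'\i rez, Rider and Zeitouni \cite{RRZ} proved the formula for general $\bt$ up to a constant, which Liu and Zhang \cite{LZ} have recently determined. The soft edge is treated in \cite{LZ,Duan}. For macroscopic gaps the fluid gives the large deviation rate \cite{DM,KP,WZ}. Tail bounds for extreme levels at finite $N$ are known with unspecified constants in the exponent \cite{LR}, or with a factor $1\pm\varepsilon$ there, for large $N$ and moderate deviations \cite{BBBK}.

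In these works the fluid describes a limit. The exact case $\alpha=0$ suggests another question, which does not seem to have been raised: {\it with $N$ and $a$ fixed, does the fluid err in a definite direction, and by how much?} We shall see that $\alpha=0$ is the point at which the error changes sign.

Put $\theta=\bt/2$. For a temperature $T\ge0$ let $F_T(a)$ be the minimum of
\begin{equation}
{\cal F}[\sig]=\int u\,d\sig-\theta\iint\ln|x-y|\,d\sig(x)\,d\sig(y)+T\int\sig\ln\sig\,dx
\label{eq:F}
\end{equation}
over positive measures of mass $N$ on $[a,\infty)$, which are required to have a density if $T>0$. Dyson's value is $T=1-\theta$. The stationarity condition is then the H\"uckel-like equation of \cite{CM}. We keep the entropy in full and do not treat it as a perturbation.

For $\bt>2$ Dyson's temperature is negative and Eq.~(\ref{eq:F}) has no minimum. Indeed, squeezing a mass $m$ into a width $\epsilon$ costs $m(\theta m+T)\ln(1/\epsilon)+O(1)$. The divergence cancels when $m=-T/\theta$. Accordingly, for $T=-\theta N/n$ with $n$ a positive integer, we {\it define} $F_T(a)$ as the least energy of $n$ charges of size $m=N/n$ in $[a,\infty)$:
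\begin{equation}
{\cal F}[\sig]=m\sum_i u(y_i)-\theta m^2\sum_{i\ne j}\ln|y_i-y_j|,\qquad \sig=m\sum_{i=1}^n\delta_{y_i}.
\label{eq:frozen}
\end{equation}
These temperatures, together with all $T\ge0$, are called {\it admissible}. Dyson's temperature is admissible for every $N$ if $\bt\le2$, and also if $\bt=4$, where $n=2N$.

We consider the potentials of a uniform field and of charges behind the origin,
\begin{equation}
u(x)=cx-\sum_j\alpha_j\ln\frac{x+z_j}{1+z_j},\qquad c\ge0,\quad z_j\ge0,\quad\sum_j\frac{|\alpha_j|}{1+z_j}<\infty,
\label{eq:u}
\end{equation}
where the $z_j$ are distinct and $u(x)/\ln x\to\infty$ as $x\to\infty$. We call $u$ {\it repulsive} if all $\alpha_j>0$, and {\it attractive} if all $\alpha_j<0$.

\begin{theorem}
Let $\bt>0$ and $N\ge1$, and let $T\le1-\theta$ be admissible. If $u$ is repulsive, then
\[
\Delta(a)=\ln Z(a)+F_T(a)
\]
is nonincreasing on $a>0$. If $u$ is attractive and $T\ge0$ (so that $\bt\le2$), then $\Delta$ is nondecreasing.
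\end{theorem}

For the Laguerre ensemble the total change of $\Delta$ can be computed. Write $B(x)=x/(e^x-1)$, with $B(0)=1$, and define $K$ by
\begin{equation}
\ln\frac1K=\int_0^\infty(1-e^{-\alpha t})(1-e^{-\theta Nt})\,w(t)\,\frac{dt}{t},\qquad
w(t)=\frac{B(Tt)-B(t)B(-\theta t)}{\theta t^2}.
\label{eq:K}
\end{equation}

\begin{theorem}
Let $u(x)=x-\alpha\ln x$ with $\alpha\ge0$. Let $\bt>0$ and $N\ge1$, let $T$ be admissible, and put $E^{\rm fl}(a)=\exp(F_T(0)-F_T(a))$.

{\rm(i)} If $T\le1-\theta$, then for all $a\ge0$
\begin{equation}
K\,E^{\rm fl}(a)\le E_\bt(0,a)\le E^{\rm fl}(a).
\label{eq:main}
\end{equation}
The ratio $E_\bt/E^{\rm fl}$ is nonincreasing and tends to $K$ as $a\to\infty$, so both constants are optimal.

{\rm(ii)} If $T>1-\theta$, then for each sufficiently large $\alpha$ the upper bound fails for large $a$.

{\rm(iii)} If $T=1-\theta$ and $\mu=\min(\alpha,\theta N)$, then
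\[
\ln(1/K)=\tfrac1{12}\ln(1+\mu)+O(1),
\]
and $K\ge(5+22\mu)^{-1/12}$ when $\bt\le2$. If $1-\theta$ is not admissible and $T$ is the largest admissible temperature below it, the displayed estimate holds with error $O(\ln(2+\alpha/N))$. The implied constants depend only on $\bt$.
\end{theorem}

Dyson's coefficient $1-\bt/2$ is thus the exact threshold for the fluid to be a bound, already at $N=1$. The single inequality (\ref{eq:main}) covers the hard edge, the soft edge that forms when $\alpha$ is large, and the large deviations, with no loss in the exponent.

Several of our tools are borrowed. We compare pressures on the wall at $a$, a viewpoint used for the fluid in \cite{CFLV}. Loop equations and positive association are combined in \cite{LZ} to estimate fluctuations. Fixing a constant by a Selberg integral at the far position of the wall is the method of \cite{DIK,LZ}. The new step is a maximum principle, which uses only the sign of the fluctuation term and needs no estimate of its size.

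\head{The Pressure on the Wall}
We begin with a standard compactness statement.

\begin{lemma}
Let $I$ be a closed half-line or the real line. Let $u:I\to(-\infty,\infty]$ be continuous and not identically infinite, with $u(x)/\ln|x|\to\infty$ at infinity. At any admissible temperature ${\cal F}$ has a minimizer on $I$, and $u$ is integrable against it.

Suppose also that $u$ is finite, that potentials $u_k$ of the same kind tend to $u$ uniformly on bounded sets, and that $u_k\ge v$ for a fixed continuous $v$ with $v(x)/\ln|x|\to\infty$. Then the partition functions and the minima of ${\cal F}$ on $I$ converge to those of $u$.
\end{lemma}

\noindent{\it Proof.} For $T\ge0$ write
\begin{align*}
{\cal F}[\sig]={}&\frac\theta2\iint\ln\frac{(1+x^2)(1+y^2)}{(x-y)^2}\,d\sig\,d\sig+T\int\sig\ln[(1+x^2)\sig]\,dx\\
&+\int\left[u-(\theta N+T)\ln(1+x^2)\right]d\sig .
\end{align*}
For $T<0$ the same formula holds with the diagonal and the second term omitted. The first kernel is nonnegative, and the second integral is an entropy relative to a finite measure. So each term is bounded below and weakly lower semicontinuous, and the last makes the sublevel sets tight. This gives the minimizer.

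For the sequence, test ${\cal F}_k$ on the minimizer for $u$, restricted to a large bounded interval and renormalized. This gives $\limsup\min{\cal F}_k\le\min{\cal F}$. The minimizers of ${\cal F}_k$ are then tight, and semicontinuity gives the opposite bound for the $\liminf$. The partition functions converge by dominated convergence. $\Box$

\medskip
Now let $u$ be as in Eq.~(\ref{eq:u}) and let $a>0$, so that $u'$ and $u''$ are bounded on $[a,\infty)$. Let $\langle\cdot\rangle$ be the average over $N$ levels confined to $[a,\infty)$. Their density $\rho$ is continuous on $[a,\infty)$ and has mass $N$. Let $\sig$ be a minimizer of ${\cal F}$ on $[a,\infty)$. The true and the fluid pressures are
\[
P=\int u'\rho\,dx,\qquad p=\int u'\,d\sig .
\]
We may differentiate $Z(a)$ either directly or after the shift $x_i\to x_i+a$. The two results give
\[
-(\ln Z)'(a)=\rho(a)=P .
\]
Shifting minimizers shows that $F_T$ is locally Lipschitz, and that $F_T(a+h)\le F_T(a)+ph+O(h^2)$ for both signs of $h$. Hence $F_T'=p$ wherever the derivative exists, and
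\begin{equation}
\Delta'(a)=p-P\qquad\mbox{for almost every }a .
\label{eq:Delta}
\end{equation}

Let $\xi$ be bounded, with bounded continuous derivative. Put $\xi[x,y]=(\xi(x)-\xi(y))/(x-y)$ and $\xi[x,x]=\xi'(x)$. For small $\epsilon$ the map $x\mapsto x+\epsilon(\xi(x)-\xi(a))$ is a diffeomorphism of $[a,\infty)$. Apply it to $\sig$, and use it as a change of variables in $Z(a)$. Differentiation at $\epsilon=0$ gives
\begin{gather}
\int(u'\xi-T\xi')\,d\sig-\theta\iint\xi[x,y]\,d\sig\,d\sig=p\,\xi(a),\label{eq:fluid}\\
\int(u'\xi-(1-\theta)\xi')\rho\,dx-\theta\Big\langle\sum_{i,j}\xi[x_i,x_j]\Big\rangle=P\,\xi(a).\label{eq:true}
\end{gather}
Diagonal terms are included in both equations. For $T>0$ the term $T\xi'$ comes from the entropy. For $T<0$ it compensates for the diagonal, since $\theta m=-T$.

\begin{lemma}
Let $T\le1-\theta$, and put $\nu=\rho-\sig$ and $\omega=\theta(\rho+\sig)$. If $\xi(x)=e^{-tx}$ with $t\ge0$, or $\xi(x)=1/(x+z)$ with $z>-a$, then
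\begin{equation}
\int(u'\xi-T\xi')\,d\nu-\iint\xi[x,y]\,d\nu(x)\,d\omega(y)\le(P-p)\,\xi(a).
\label{eq:key}
\end{equation}
\end{lemma}

\noindent{\it Proof.} Since $\xi'\le0$, replacing $1-\theta$ by $T$ does not increase the left side of Eq.~(\ref{eq:true}). After subtracting Eq.~(\ref{eq:fluid}), it remains to show that
\[
C=\iint\xi[x,y]\rho(x)\rho(y)\,dx\,dy-\Big\langle\sum_{i,j}\xi[x_i,x_j]\Big\rangle\ge0 .
\]
For $\xi=1/(x+z)$ we have $\xi[x,y]=-\xi(x)\xi(y)$, so $C$ is a variance. For $\xi=e^{-tx}$ we have $\xi[x,y]=-\int_0^te^{-rx}e^{-(t-r)y}dr$, so
\[
C=\int_0^t{\rm Cov}\Big(\sum_ie^{-rx_i},\sum_ie^{-(t-r)x_i}\Big)\,dr .
\]
We use the FKG inequality in the following form \cite{KR}. If a probability density on $\mathbb R^N$ satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then any two bounded coordinatewise decreasing functions have nonnegative covariance. The density of the ordered levels is a product of one-body factors and of the factors $(x_j-x_i)_+^\bt$, $i<j$. Each factor satisfies the hypothesis, because $r\mapsto r_+^\bt$ is log-concave (compare \cite{BKM}). Hence $C\ge0$. $\Box$

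\head{The Sign of the Error}
By Eq.~(\ref{eq:Delta}), Theorem 1 amounts to a comparison of $P$ with $p$. In this section we move the wall to the origin and write $z_j$ for $z_j+a>0$. Thus $u'(x)=c-\sum_j\alpha_j/(x+z_j)$ on $[0,\infty)$.

\medskip\noindent
{\it Repulsive potentials.} We show that $P\ge p$. Let a hat denote the Laplace transform, and set
\[
H(t)=\int_0^t\hat\nu(r)\,dr=\int\frac{1-e^{-tx}}{x}\,d\nu(x).
\]
As $\nu$ has mass zero, $H(0)=H'(0)=0$. Take $\xi=e^{-tx}$ in Eq.~(\ref{eq:key}). Integration by parts gives
\[
\int\frac{e^{-tx}}{x+z}\,d\nu=\int_0^\infty e^{-zr}H'(t+r)\,dr=z\int_0^\infty e^{-zr}\,[H(t+r)-H(t)]\,dr .
\]
The double integral contributes $\int_0^t\hat\omega(r)H'(t-r)\,dr$, which we also integrate by parts. The result, valid for all $t\ge0$, is
\begin{align}
P-p\ \ge\ {}&(c+Tt)H'(t)+\sum_j\alpha_jz_j\int_0^\infty e^{-z_jr}\,[H(t)-H(t+r)]\,dr\nonumber\\
&+\hat\omega(t)H(t)+\int_0^t|\hat\omega'(r)|\,[H(t)-H(t-r)]\,dr .
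\label{eq:max}
\end{align}

Suppose that $H$ attains its maximum over $[0,\infty)$ at some $t$, possibly $t=0$. There $H'(t)=0$ and $H(t)\ge0$. The first term on the right of Eq.~(\ref{eq:max}) vanishes, whatever the sign of $T$, and the others are nonnegative. So $P\ge p$.

Otherwise let $t_k$ maximize $H$ on $[0,k]$. Then $t_k\to\infty$, $H(t_k)\ge0$ and $H'(t_k)\ge0$. Since $t\hat\rho(t)\to\rho(0)=P$, it follows that
\[
\hat\sig(t_k)\le\frac{P+o(1)}{t_k},\qquad\int_0^{t_k}\hat\sig(r)\,dr=O(\ln t_k).
\]
Because $\hat\sig$ is nonincreasing,
\[
\int_0^t\hat\sig(r)\hat\sig(t-r)\,dr\le2\hat\sig(t/2)\int_0^{t/2}\hat\sig(r)\,dr\le\frac4t\Big(\int_0^t\hat\sig(r)\,dr\Big)^2 ,
\]
and this tends to zero along $t_k$. Now Eq.~(\ref{eq:fluid}) reads
\begin{equation}
p=\int u'e^{-tx}\,d\sig+Tt\,\hat\sig(t)+\theta\int_0^t\hat\sig(r)\hat\sig(t-r)\,dr ,
\label{eq:contact}
\end{equation}
where the first term is $O(\hat\sig(t))$. Letting $t=t_k\to\infty$ we get $p\le\max(T,0)P\le P$, since $T<1$. This proves the first half of Theorem 1.

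\medskip\noindent
{\it Attractive potentials.} Put $\gamma_j=-\alpha_j>0$. In Eq.~(\ref{eq:u}), before moving the wall, keep the first $k$ charges and increase $c$ by $k^{-1}+\sum_{j>k}\gamma_j/(1+z_j)$. The new potentials lie above $u$ and converge to it locally uniformly. By Lemma 1 the corresponding functions $\Delta$ converge pointwise. It therefore suffices to prove $P\le p$ when $c>0$ and there are finitely many charges, $0<z_1<\dots<z_k$.

Let $D(z)=\int d\nu(x)/(x+z)$, so that $P-p=\sum_j\gamma_jD(z_j)$. With $\xi=1/(x+z)$ and partial fractions, Eq.~(\ref{eq:key}) becomes
\begin{equation}
R(z)/z\le TD'(z)+\Phi(z)D(z),\qquad z>0,\quad z\ne z_j,
\label{eq:R}
\end{equation}
where
\[
R(z)=\sum_j\frac{\gamma_jz_jD(z_j)}{z-z_j},\qquad
\Phi(z)=\sum_j\frac{\gamma_j}{z-z_j}-c-\int\frac{d\omega(x)}{x+z}.
\]
Note that $R(0)=p-P$.

Put $z_{k+1}=\infty$. We claim that for $i=1,\dots,k$ the right side of Eq.~(\ref{eq:R}) vanishes at some $\zeta_i\in(z_i,z_{i+1})$. If $T=0$, this holds because $\Phi$ goes from $+\infty$ to a negative limit across each interval. (Evaluating a loop equation at such a zero is a familiar device; see for instance \cite{Duan}.) If $T>0$, the factor $g=\exp(T^{-1}\int\Phi)$ vanishes like $|z-z_j|^{\gamma_j/T}$ at $z_j$, and exponentially at infinity. Since $D$ is bounded on $[z_1,\infty)$, Rolle's theorem applied to $gD$ proves the claim. Thus $R(\zeta_i)\le0$ for every $i$.

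Finally, expand in partial fractions:
\[
R(z)\prod_j\frac{z-z_j}{z-\zeta_j}=\sum_i\frac{r_iR(\zeta_i)}{z-\zeta_i},\qquad
r_i=\frac{\prod_j(\zeta_i-z_j)}{\prod_{j\ne i}(\zeta_i-\zeta_j)} .
\]
The numerator and denominator of $r_i$ each have $k-i$ negative factors, so $r_i>0$. At $z=0$ the right side is nonnegative and the product on the left is positive. Hence $p-P=R(0)\ge0$, and Theorem 1 is proved. $\Box$

\head{The Size of the Error}
We return to the original coordinates and prove Theorem 2. Let $u=x-\alpha\ln x$ with $\alpha\ge0$, and for now let $T$ be any admissible temperature. Write $\Delta_\alpha$ for $\Delta$, so that
\[
E_\bt(0,a)/E^{\rm fl}(a)=\exp[\Delta_\alpha(a)-\Delta_\alpha(0)].
\]
A shift gives $F_T(0)\le F_T(a)\le F_T(0)+Na$, so $\Delta_\alpha$ is continuous at $a=0$. As $a\to\infty$,
\[
u(a+y)-u(a)=y-\alpha\ln(1+y/a)\to y ,
\]
and this function is at least $y/2$ once $a\ge2\alpha$. Adding a constant to $u$ does not alter $\Delta$, so Lemma 1 gives $\Delta_\alpha(\infty)=\Delta_0(0)$. We must therefore show that
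\begin{equation}
\Delta_\alpha(0)-\Delta_0(0)=\ln(1/K).
\label{eq:total}
\end{equation}

Put $S(z)=\int d\sig(x)/(x+z)$ for $z>-a$, and take $\xi=x/(x+z)$ in Eq.~(\ref{eq:fluid}). This gives
\begin{equation}
N-(z+\alpha)S+TzS'-\theta zS^2=\frac{ap}{a+z}.
\label{eq:riccati}
\end{equation}
The equation also holds for $a=0$, with right side zero. The variation is still legitimate there, since $\xi(0)=0$ and $u(x+\epsilon\xi)-u(x)=\epsilon\xi-\alpha\ln(1+\epsilon/(x+z))$. For $T\ne0$ the function $\psi(z)=\exp[-(\theta/T)\int\ln(x+z)\,d\sig]$ then satisfies
\begin{equation}
T^2z\psi''-T(z+\alpha)\psi'-\theta\Big(N-\frac{ap}{a+z}\Big)\psi=0 .
\label{eq:ode}
\end{equation}
Without a wall this reduction is known. It appears in \cite{ABMV} for $T>0$, and for $T<0$ it is Stieltjes' description of the Laguerre zeros \cite{Szego}.

Take $a=0$ and $\alpha>0$. We need $\Lambda(\alpha)=\int\ln x\,d\sig$, and there are three cases.

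If $T>0$, Eq.~(\ref{eq:ode}) is Kummer's equation, and $\psi\sim z^{-\lambda}$ at infinity with $\lambda=\theta N/T$. Hence $\psi=T^{-\lambda}U(\lambda,-\alpha/T,z/T)$, where $U$ is Tricomi's function. From $U(\lambda,-\alpha/T,0)=\Gamma(1+\alpha/T)/\Gamma(1+\alpha/T+\lambda)$ we obtain
\[
\Lambda=\int_0^N\Big[\ln T+\frac{\Gamma'}{\Gamma}\Big(1+\frac{\alpha+\theta v}{T}\Big)\Big]dv .
\]

If $T<0$, then $\psi=\prod_i(z+y_i)=\sum_kc_kz^k$ is monic of degree $n$. Eq.~(\ref{eq:ode}) gives $(n-k)c_k=(k+1)(\alpha-Tk)c_{k+1}$, whence
\[
\Lambda=\frac Nn\ln c_0=\frac Nn\sum_{k=0}^{n-1}\ln(\alpha-Tk).
\]

If $T=0$, Eq.~(\ref{eq:riccati}) says that $z=N/S-(\alpha+\theta N)/(1+\theta S)$. Therefore
\[
\int\ln(x+z)\,d\sig=zS-N-N\ln(S/N)+(N+\alpha/\theta)\ln(1+\theta S),
\]
since both sides have derivative $S$ and equal $N\ln z+o(1)$ at infinity. As $z\downarrow0$ we have $S\to N/\alpha$, and so $\Lambda=\int_0^N\ln(\alpha+\theta v)\,dv$.

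We now use the integrals of Frullani and Gauss,
\[
\ln x=\int_0^\infty[e^{-t}-e^{-xt}]\frac{dt}t,\qquad
\ln T+\frac{\Gamma'}{\Gamma}\Big(1+\frac xT\Big)=\int_0^\infty[e^{-t}-B(Tt)e^{-xt}]\frac{dt}t .
\]
They turn all three cases into the single formula
\begin{equation}
\Lambda(\alpha)=\int_0^\infty\Big[Ne^{-t}-e^{-\alpha t}(1-e^{-\theta Nt})\frac{B(Tt)}{\theta t}\Big]\frac{dt}t .
\label{eq:Lambda}
\end{equation}

As a function of $\alpha>0$, $F_T(0)$ is a minimum of affine functions, and $-\Lambda(\alpha)$ is a supporting slope. Since $\Lambda$ is continuous, $\partial_\alpha F_T(0)=-\Lambda$. Moreover $F_T(0)$ is continuous at $\alpha=0$. For the upper bound, shift the minimizer for $u=x$ to the right by $\alpha$. For the lower bound, use $u\ge(1-\alpha)x$ and Lemma 1.

On the other side, the Laguerre form of Selberg's integral \cite{Forrester} is
\[
Z(0)=\prod_{j=0}^{N-1}\frac{\Gamma(1+\alpha+j\theta)\,\Gamma(1+(j+1)\theta)}{\Gamma(1+\theta)} .
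\]
By Gauss' integral, $\partial_\alpha\ln Z(0)$ is the right side of Eq.~(\ref{eq:Lambda}) with $B(t)B(-\theta t)$ in place of $B(Tt)$. Consequently
\[
\partial_\alpha\Delta_\alpha(0)=\int_0^\infty e^{-\alpha t}(1-e^{-\theta Nt})\,w(t)\,dt .
\]
From its definition,
\begin{equation}
w(t)=\frac{1-\theta-T}{2\theta t}+O(1)\quad(t\to0),\qquad w(t)=O(1/t)\quad(t\to\infty).
\label{eq:w}
\end{equation}
We may thus integrate over $\alpha$ under the integral sign, and Eq.~(\ref{eq:total}) follows. So $E_\bt/E^{\rm fl}\to K$ at every admissible temperature. With Theorem 1 this proves (i). If $T>1-\theta$, Eq.~(\ref{eq:w}) shows that $K\to\infty$ as $\alpha\to\infty$, which proves (ii).

For (iii), first let $T=1-\theta$. If $\theta=1$, then $w$ equals
\[
w_0(t)=\frac1{t^2}-\frac1{4\sinh^2(t/2)}=\frac d{dt}\sum_{k\ge1}\frac{2t}{t^2+4\pi^2k^2}.
\]
Hence $0<w_0\le\min(1/12,\,t^{-2})$, $w_0(0)=1/12$ and $\int_0^\infty w_0=1/2$. For $\theta\ne1$, direct integration shows that
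\begin{equation}
w(t)=\frac1{e^{Tt}-1}\int_{\theta t}^tw_0(r)\,dr .
\label{eq:mean}
\end{equation}
In other words, $w(t)$ is $B(Tt)$ times the mean of $w_0$ between $\theta t$ and $t$. So $w>0$ and $w=1/12+O(t)$ near zero. The product of the two brackets in Eq.~(\ref{eq:K}) lies between $(1-e^{-\mu t})^2$ and $1-e^{-\mu t}$. Each of these, integrated against $dt/t$ on $(0,1)$, gives $\ln(1+\mu)+O(1)$. The range $t>1$ contributes $O(1)$ by Eq.~(\ref{eq:w}). This proves the estimate for $\ln(1/K)$.

If $\bt\le2$ then $B(Tt)\le1$, so $w\le1/12$. Also $w\le2/t^2$. For $\theta\ge1/2$ this holds because the mean of $r^{-2}$ is $1/(\theta t^2)$. For $\theta<1/2$ it follows from Eq.~(\ref{eq:mean}) and $e^{Tt}-1\ge(Tt)^2\ge t^2/4$. With $\mu'=\max(\mu,24^{-1/2})$ we get
\[
\ln\frac1K\le\int_0^\infty\min(1,\mu't)\min\Big(\frac1{12},\frac2{t^2}\Big)\frac{dt}t
=\frac{\ln(e^{3/2}\sqrt{24}\,\mu')}{12}\le\frac{\ln(5+22\mu)}{12}.
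\]

If $1-\theta$ is not admissible, then $n=\lfloor\theta N/(\theta-1)\rfloor\ge N$ and $0<1-\theta-T\le(\theta-1)/N$. Since $-1<B'<0$, lowering the temperature from $1-\theta$ to $T$ raises $w$ by at most $1/(Nt)$. This adds to $\ln(1/K)$ at most
\[
\frac1N\int_0^\infty\min(1,\alpha t)\min(1,\theta Nt)\,\frac{dt}{t^2}\le\theta\Big(2+\ln^+\frac{\alpha}{\theta N}\Big).
\]
Theorem 2 is proved. $\Box$

\head{Explicit Spacing Bounds}
Since $-\ln E^{\rm fl}(a)$ is the integral of $p$ over $(0,a)$, a formula for the fluid pressure makes Eq.~(\ref{eq:main}) explicit.

\medskip\noindent
{\it Zero temperature.} The choice $T=0$ is allowed for all $\bt\le2$. Superposing the solution in \cite{CM} over the charges gives, on $(a,b)$,
\[
\sig(x)=\frac{M(x)}{\pi\bt}\sqrt{\frac{b-x}{x-a}},\qquad
M(x)=c-\sum_j\frac{\alpha_j}{x+z_j}\sqrt{\frac{a+z_j}{b+z_j}},
\]
where $b$ is fixed by
\begin{equation}
\bt N=\frac{c(b-a)}2-\sum_j\alpha_j\Big(1-\sqrt{\frac{a+z_j}{b+z_j}}\Big).
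\label{eq:b}
\end{equation}
The total potential $u(x)-\bt\int\ln|x-y|\,d\sig(y)$ is constant on $(a,b)$, and has derivative $M(x)\sqrt{(x-b)/(x-a)}$ beyond $b$. So $\sig$ is the minimizer whenever $M\ge0$ on $[a,\infty)$ \cite[Theorem I.3.3]{ST}. Letting $t\to\infty$ in Eq.~(\ref{eq:contact}) then gives
\begin{equation}
p=\frac{(b-a)M(a)^2}{2\bt}.
\label{eq:p}
\end{equation}

For the Laguerre ensemble with $\alpha>0$, we have $p=0$ up to the Marchenko--Pastur edge $a=(\sqrt{\theta N+\alpha}-\sqrt{\theta N})^2$. Beyond it, Eq.~(\ref{eq:b}) has a unique root $b>\max(a,\alpha^2/a)$, and $M(a)=1-\alpha/\sqrt{ab}$.

\medskip\noindent
{\it The unitary ensemble.} For $\bt=2$ and $T=0$, Selberg's integral and the value of $\Lambda$ give
\[
K=\frac{\kappa(N)\kappa(\alpha)}{\kappa(N+\alpha)},\qquad
\kappa(x)=\frac{G(1+x)\,e^{3x^2/4}}{(2\pi)^{x/2}x^{x^2/2}}\sim e^{\zeta'(-1)}x^{-1/12},
\]
where $G$ is the Barnes function. By Eq.~(\ref{eq:K}), $K$ decreases with $N$ to $\kappa(\alpha)$. For $\alpha=1$, say, the true probability lies between $0.84$ and $1$ times the fluid value, for every $N$ and every $a$.

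Put $a=s/4N$ and let $N\to\infty$ with $\alpha>0$ fixed. Then $p/N\to(1-\alpha/\sqrt s)_+^2$ boundedly. The limiting probability $E_2^{\rm hard}(s)$ therefore obeys
\[
\frac{G(1+\alpha)}{(2\pi)^{\alpha/2}}\ \le\ \frac{E_2^{\rm hard}(s)}{s^{-\alpha^2/4}e^{-s/4+\alpha\sqrt s}}\ \le\ \alpha^{\alpha^2/2}e^{-3\alpha^2/4},\qquad s\ge\alpha^2,
\]
and the ratio is nonincreasing on this range. The constant on the left is the one in \cite{TW,DKV}. The asymptotic formula is thus a lower bound for all $s\ge\alpha^2$.

\medskip\noindent
{\it The orthogonal ensemble.} Let $X$ be a real standard Gaussian matrix of size $(N+\ell+1)\times N$, with $\ell\ge0$. The eigenvalues of $X^tX/2$ form the Laguerre ensemble with $\bt=1$ and $\alpha=\ell/2$. At Dyson's temperature $T=1/2$ the pressure is algebraic.

To see this, note that $\psi(-ay)/\psi(0)=\exp[-\int\ln(1-ay/x)\,d\sig]$ has positive Taylor coefficients in $y$. Let $d_k>0$ be their partial sums, with $d_{-1}=0$. Then Eq.~(\ref{eq:ode}) reads
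\[
p\,d_k=(N+k)(d_k-d_{k-1})+\frac{(k+1)(\ell-k)}{2a}\,(d_k-d_{k+1}).
\]
The equations with $0\le k\le\ell$ form a closed system, whose tridiagonal matrix has negative entries next to the diagonal. By the Perron--Frobenius theorem, $p$ is the smallest eigenvalue of this matrix. Its integral determines $E_1(0,a)$ within a factor $(5+11\min(\ell,N))^{1/12}$, for all $N$, $\ell$ and $a$.

\medskip\noindent
{\it The Gaussian ensembles.} Put $x=\alpha+\sqrt\alpha\,y$ and let $\alpha\to\infty$. The rescaling changes $\ln Z$ and $F_T$ by constants independent of the wall. Extend $u(x)-u(\alpha)$ by $+\infty$ for $x\le0$. It tends to $y^2/2$ locally uniformly, and is at least $|y|-\ln(1+|y|)$ when $\alpha\ge1$.

By Lemma 1, Eq.~(\ref{eq:main}) passes to the probability that all Gaussian levels exceed a given value. The unconstrained fluid now lives on the whole line, and $K$ is taken at $\alpha=\infty$. At $T=0$, confining the fluid to $y\ge0$ costs $\frac14\bt N^2\ln3$ \cite{DM}. Hence for every $N$ a GOE matrix is positive definite with probability at most $3^{-N^2/4}$, and
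\[
\kappa(N)\,3^{-N^2/2}\le{\rm Prob}\,(\mbox{a GUE matrix is positive definite})\le3^{-N^2/2}.
\]

\head{Conclusion}
The linear potential is both repulsive and attractive, so the exact case found in \cite{CM} separates the two halves of Theorem 1. The $q$-Laguerre potential proposed at the end of that paper,
\[
u(x)=\sum_{j\ge0}\ln[1+(1-q)xq^j],\qquad 0<q<1,
\]
lies on the attractive side. Up to a constant it has the form (\ref{eq:u}), with $c=0$, $\alpha_j=-1$ and $z_j=q^{-j}/(1-q)$. Here $M>0$, and Eq.~(\ref{eq:b}) always has a root. Theorem 1 with $T=0$, Eq.~(\ref{eq:p}) and the inequality $b-a<b+z_j$ give
\[
E_\bt(0,a)\ge\exp\Big[-\frac1{2\bt}\int_0^a\Big(\sum_{j\ge0}\frac1{\sqrt{x+z_j}}\Big)^2dx\Big]
\]
for all $N$, all $a>0$ and $0<\bt\le2$.

We have not determined the sign of the error for attractive potentials when $\bt>2$. The temperature is then negative, and the factor $g$ blows up at the charges. Nor have we treated a gap in the bulk, which has two walls.

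\end{document}
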